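# From List Decoding to Uncertainty Relations: Locking with BB84 States at Nearly Optimal Rate and with a Key Independent of the Message Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A family of measurements satisfies a metric uncertainty relation if, on every state, a designated part of the outcome of a typical measurement is close to uniform. Fawzi, Hayden and Sen constructed such families on $n$ qubits from one layer of Hadamard gates followed by a classical permutation. For error $\epsilon$, they use $(n/\epsilon)^{O(1)}$ measurements and obtain about $n/4$ uniform bits.

We improve both parameters with circuits of the same form. For fixed $\delta>0$, large $n$ and $2^{-c_\delta n}\le\epsilon\le1/2$, we explicitly construct $\delta^{-2}\epsilon^{-O(1)}$ measurements that give $(1/2-\delta)n$ uniform bits. The number of measurements does not depend on $n$, and for $\epsilon\le1/4$ the rate $1/2$ cannot be exceeded by circuits of this form. If the permutations need not be efficient, $O(\delta^{-2}\epsilon^{-2})$ measurements suffice, which is optimal in $\epsilon$.

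Consequently, a uniformly random $m$-bit message can be efficiently locked in $(2+\delta)m$ BB84 states with a key of $O(\log(1/\epsilon))+2\log(1/\delta)$ bits. The main new ingredient is a min-entropy uncertainty relation governed by the list-decoding radius of the set of bases. It answers a question of Damgård, Fehr, Renner, Salvail and Schaffner.

## 1. Introduction

The simplest incompatible measurements on $n$ qubits are those of the BB84 protocol [BB84]. A string $v\in\{0,1\}^n$ tells us which qubits receive a Hadamard gate, and then every qubit is read in the computational basis. These measurements need neither entangling gates nor quantum memory. Damgård, Fehr, Renner, Salvail and Schaffner [DFRSS07] showed that for a uniformly random $v$, the outcome has smooth min-entropy about $n/2$, whatever the state. The state $|0\rangle^{\otimes n}$ shows that this is tight.

In *information locking* [DHLST04], the choice of basis is a secret key, and $n$ random bits are far too many. Here Alice encodes a random message in a quantum state. With the key, Bob recovers the message. Without it, any measurement he makes should leave the message almost uniformly distributed. The point is to achieve this with a key much shorter than the message.

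Fawzi, Hayden and Sen [FHS13] reduced locking to the construction of *metric uncertainty relations* and gave the first explicit strong ones. Their key-optimized construction [FHS13, Theorem 2.15] consists of BB84 measurements followed by permutations of the outcomes. It has two costs, with different causes.

First, it yields only about $n/4$ uniform bits. The analysis uses the largest overlap between two bases, which certifies an entropy of half the minimum distance between the strings $v$. In a large binary code, that distance is at most about $n/2$.

Second, the key has $O(\log(n/\epsilon))$ bits, although for Haar-random bases its length need not depend on $n$. The key contains the seed of an extractor, and an extractor for sources with linear entropy deficiency needs a seed of $\log n-O(1)$ bits [RT00].

### 1.1 Our results

We remove both costs. Throughout this discussion, $\delta>0$ is fixed, $n$ is large and $2^{-c_\delta n}\le\epsilon\le1/2$, where $c_\delta>0$ depends only on $\delta$.

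We first show that the entropy of BB84 measurements is controlled by the *list-decoding radius* of the set of strings $v$, in its average-radius form (Theorem 2.4). Half the minimum distance is the case of lists of size one. By the Johnson bound, $O(\delta^{-2}\epsilon^{-1})$ explicit BB84 bases then give min-entropy $(1/2-\delta)n-1$ up to error $\epsilon$ (Corollary 2.6). Whether few BB84 bases can reach the rate $1/2$ was left open in [DFRSS07]; see the discussion before Lemma 2.12 of [FHS13].

Next we show that min-entropy can be turned into uniformity *without a seed*. It is enough to fix one random permutation of the outcomes for each basis (Proposition 2.10). This gives an $\epsilon$-metric uncertainty relation on $(1/2-\delta)n$ qubits with $O(\delta^{-2}\epsilon^{-2})$ BB84 measurements (Theorem 2.7). These permutations are not efficient.

Our main result, Theorem 2.15, is the explicit version. It has the same rate and uses $\delta^{-2}\epsilon^{-O(1)}$ measurements, and its permutations have circuits of size $O(n\operatorname{polylog}(n/\epsilon))$. It still uses an extractor, but the seed is read from a few of the measured qubits and is not part of the key.

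The resulting locking schemes are compared with earlier ones in Table I. We also prove lower bounds (Proposition 2.16 and Theorem 3.3). For $\epsilon\le1/4$, the rate $1/2$ is optimal for BB84 measurements. It remains optimal for arbitrary non-adaptive single-qubit measurements when there are $o(\log n)$ of them. Moreover, every $\epsilon$-locking scheme for $m$ bits with $\epsilon\ge2^{-m/2}$ needs $2\log(1/\epsilon)-O(1)$ key bits. This closes a gap of a factor of two noted in [FHS13].

| | Key (bits) | Ciphertext (qubits) | BB84 states? | Efficient? |
|---|---|---|---|---|
| [FHS13] | $2\log\frac1\epsilon+O(\log\log\frac1\epsilon)$ | $m+2\log\frac1\epsilon+O(1)$ | no | no |
| [Ada17] | $2\log\frac1\epsilon+O(1)$ | $m+2\log\frac1\epsilon+O(1)$ | no | no |
| [FHS13] | $O(\log\frac m\epsilon\cdot\log m)$ | $m$ | no | yes |
| [FHS13] | $O(\log\frac m\epsilon)$ | $(4+\delta)m$ | yes | yes |
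| Corollary 3.2(1) | $2\log\frac1\epsilon+O(1)$ | $(2+\delta)m$ | yes | no |
| Corollary 3.2(2) | $O(\log\frac1\epsilon)$ | $(2+\delta)m$ | yes | yes |

*Table I. $\epsilon$-locking schemes for a uniform $m$-bit message. Here $\delta$ is fixed, $m$ is large and $2^{-c_\delta m}\le\epsilon\le1/2$. Implied constants may depend on $\delta$.*

We do not improve the message-length-optimized construction of [FHS13] (third row), which uses many layers of Hadamard gates and produces entangled ciphertexts.

### 1.2 Related work

For Haar-random bases, Adamczak [Ada17] reduced the number of measurements in [FHS13] to $O(\epsilon^{-2})$, and Adamczak, Latała, Puchała and Życzkowski [ALPZ16] obtained Shannon entropy bounds that are optimal up to an additive constant. Such bases are highly entangled.

For bases taken from a code, the results closest to Theorem 2.4 are those of Schaffner [Sch07, Theorem 4.18], Fawzi, Hayden and Sen [FHS13, Lemma 2.12], and Bouman, Fehr, González-Guillén and Schaffner [BFGS12]. All three rest on pairwise overlaps and stop at half the minimum distance. Single-qubit measurements are studied in the presence of quantum side information in [BFW12, DFW15], with a basis chosen independently for each qubit. Seedless extraction from other kinds of quantum sources appears in [ABKK23, FM25].

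Several of our tools are borrowed. Following unbiased bases by an extractor is an idea of Indyk [Ind07], brought to this setting in [FHS13]. Lemma 2.5 is a form of the inequalities of Shearer and Finner [Fin92]. In Lemma 2.8 we write a random matrix as a sum of creation and annihilation operators. This method is related to Haagerup's inequality [Haa79] and to Zhandry's compressed oracles [Zha19], and it was developed for matrix concentration by Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [BKNPW26]. Finally, using the output of a short block as the seed for a long one is the block-source technique of Nisan and Zuckerman [NZ96].

### 1.3 Notation and basic facts

We write $[t]=\{0,\dots,t-1\}$ and $a_+=\max(a,0)$. Logarithms are binary, and $h_2$ is the binary entropy function. Hamming weight and distance are denoted by $|v|$ and $d_H(v,w)$, and $x_I$ is the restriction of a string $x$ to the coordinates in $I$.

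The total variation distance is $\Delta(p,q)=\frac12\sum_x|p(x)-q(x)|$; we also apply it to random variables. It is jointly convex, and it does not increase when the same function is applied to both arguments. The uniform distribution on $\{0,1\}^m$ is $\mathrm{unif}_m$, and $H_{\min}(p)=-\log\max_xp(x)$. A vector of signs is *balanced* if its entries sum to zero.

For a unit vector $\psi$ on $n$ qubits, $p_\psi(x)=|\langle x|\psi\rangle|^2$. The system $A$ consists of the first $m$ qubits, and $p^A_\psi$ is the corresponding marginal. For $S\subseteq\{0,1\}^n$, we put $\Pi_S=\sum_{x\in S}|x\rangle\langle x|$. If $H$ is the Hadamard gate, then $H^v=H^{v(1)}\otimes\cdots\otimes H^{v(n)}$. A permutation of $\{0,1\}^n$ is identified with the unitary that it induces.

## 2. Uncertainty relations

**Outline of the section.** Section 2.1 gives the definitions, and Section 2.2 proves the min-entropy relation. We pass to metric uncertainty relations probabilistically in Section 2.3 and explicitly in Section 2.4. Lower bounds are in Section 2.5.

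### 2.1 Background

**Definition 2.1** (Metric uncertainty relation [FHS13]). Unitaries $U_0,\dots,U_{t-1}$ on $n$ qubits satisfy an *$\epsilon$-metric uncertainty relation on $m$ qubits* if, for every unit vector $\psi$,
$$\frac1t\sum_{k\in[t]}\Delta\big(p^A_{U_k\psi},\mathrm{unif}_m\big)\le\epsilon .$$

If in addition $U_k=P_kH^{v_k}$ for permutations $P_k$ and strings $v_k$, we call the family an *$(n,m,t,\epsilon)$-relation*. By convexity, the inequality extends to mixed states. We may therefore append idle qubits to a relation. We may also decrease $m$.

A relation is *explicit* if a deterministic algorithm, given the parameters and $k$, outputs in time $\operatorname{poly}(n)$ the string $v_k$ and Boolean circuits of size $O(n\operatorname{polylog}(n/\epsilon))$ for $P_k$ and $P_k^{-1}$. These bounds may depend on the constant $\delta$.

We express min-entropy bounds through the probabilities of small sets.

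**Definition 2.2** (Spreading family). Unitaries $V_0,\dots,V_{t-1}$ on $n$ qubits are *$(s,\Lambda)$-spreading* if
$$\sum_{k\in[t]}V_k^\dagger\Pi_{S_k}V_k\le\Lambda\mathbb 1$$
whenever each $S_k\subseteq\{0,1\}^n$ has at most $s$ elements.

### 2.2 Min-entropy uncertainty relations from list decoding

The following notion is the average-radius form of list decodability; see [GN14].

**Definition 2.3.** Strings $v_0,\dots,v_{t-1}\in\{0,1\}^n$ have *$L$-radius at least $r$* if
$$\frac1L\sum_{k\in J}d_H(w,v_k)\ge r$$
for every $w\in\{0,1\}^n$ and every $J\subseteq[t]$ of size $L$.

**Theorem 2.4** (Uncertainty from list decoding). *Let $L\ge2$, and let $v_0,\dots,v_{t-1}$ have $L$-radius at least $r$. For all $\kappa,s>0$, the family $\{H^{v_k}\}$ is $(s,\Lambda)$-spreading, where*
$$\sqrt\Lambda=\sqrt{L-1+\binom tL2^{-\kappa}}+\sqrt{ts\,2^{\kappa-r}} .$$

*Remark.* For fixed $t$ and $s\ll2^r$, we can choose $\kappa$ to get $\Lambda=L-1+o(1)$. Conversely, suppose that some $w$ lies within distance $\log s$ of $L$ of the strings. Then the state $H^w|0^n\rangle$ has at most $s$ possible outcomes in each of these $L$ bases, so $\Lambda\ge L$. List decodability is therefore necessary as well.

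The proof uses the following inequality, which is proved in Appendix A.

**Lemma 2.5.** *Let $\alpha>0$. For $k$ in a finite set $J$, let $I_k\subseteq\{1,\dots,n\}$ and let $q_k$ be a probability distribution on $\{0,1\}^{I_k}$. If $c_i=|\{k\in J:i\in I_k\}|$, then*
$$\sum_{x\in\{0,1\}^n}\ \prod_{k\in J}q_k(x_{I_k})^\alpha\le2^{\sum_i(1-\alpha c_i)_+}.$$

*Proof of Theorem 2.4.* Fix a unit vector $\psi$ and put $p=p_\psi$. For each $k$, we split $\psi$ into a part that $H^{v_k}$ flattens and an exceptional part. All these splittings are made in the computational basis, which lets us count how often a coordinate is exceptional.

Let $I_k=\{i:v_k(i)=0\}$, and let $q_k$ be the marginal of $p$ on $I_k$. Define
$$E_k=\big\{x:\ p(x)<2^{r-\kappa-|v_k|}\,q_k(x_{I_k})^2\big\},\qquad e_k=\Pi_{E_k}\psi,\qquad f_k=\psi-e_k .$$

*The vector $H^{v_k}f_k$ is flat.* For any string $y$,
$$|\langle y|H^{v_k}|f_k\rangle|\le2^{-|v_k|/2}\sum_{x\notin E_k,\ x_{I_k}=y_{I_k}}\sqrt{p(x)} .$$
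The sum vanishes if $q_k(y_{I_k})=0$. Otherwise, the definition of $E_k$ shows that each term satisfies
$$\sqrt{p(x)}=\frac{p(x)}{\sqrt{p(x)}}\le2^{(|v_k|+\kappa-r)/2}\,\frac{p(x)}{q_k(y_{I_k})} .$$
The fractions on the right sum to at most $1$. Hence
$$|\langle y|H^{v_k}|f_k\rangle|^2\le2^{\kappa-r}.\tag{1}$$

*The exceptional parts have small total weight.* Let $J\subseteq[t]$ have size $L$, and let $c_i=|\{k\in J:i\in I_k\}|$. Then $\frac1L\sum_{k\in J}|v_k|=\sum_i(1-c_i/L)$. For $x\in\bigcap_{k\in J}E_k$, the geometric mean of the $L$ defining inequalities gives
$$p(x)\le2^{\,r-\kappa-\sum_i(1-c_i/L)}\prod_{k\in J}q_k(x_{I_k})^{2/L}.$$
Sum over $x$ and apply Lemma 2.5 with $\alpha=2/L$. Since
$$(1-c/L)-(1-2c/L)_+=\min(c,L-c)/L,$$
we obtain
$$p\Big(\bigcap_{k\in J}E_k\Big)\le2^{\,r-\kappa-\sum_i\min(c_i,L-c_i)/L}\le2^{-\kappa}.\tag{2}$$
The last inequality holds because $\sum_i\min(c_i,L-c_i)/L$ is the average distance from the strings $v_k$, $k\in J$, to their coordinatewise majority.

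Let $j(x)$ be the number of sets $E_k$ that contain $x$. Every integer $j\ge0$ satisfies $j\le L-1+\binom jL$. Thus (2) implies
$$\sum_k\|e_k\|^2=\sum_xp(x)j(x)\le L-1+\sum_{|J|=L}p\Big(\bigcap_{k\in J}E_k\Big)\le L-1+\binom tL2^{-\kappa}.\tag{3}$$

Finally, let $|S_k|\le s$ for all $k$. By the triangle inequality,
$$\Big(\sum_k\|\Pi_{S_k}H^{v_k}\psi\|^2\Big)^{1/2}\le\Big(\sum_k\|e_k\|^2\Big)^{1/2}+\Big(\sum_k\|\Pi_{S_k}H^{v_k}f_k\|^2\Big)^{1/2}.$$
By (3) and (1), the right side is at most $\sqrt\Lambda$. ∎

We use a standard fact about codes [NN93]. For each fixed $\beta\in(0,1/2)$ and all large $n$, there is a binary code of length $n$, encodable in polynomial time, with $2^{\Omega_\beta(n)}$ words and minimum distance at least $(1/2-\beta)n$. (To reach every large length, repeat a shorter code and pad with zeros.)

**Corollary 2.6** (Rate $1/2$ from few BB84 bases). *For every $\delta\in(0,1/2)$ there is $c_\delta>0$ such that the following holds for all large $n$ and all $t\le2^{c_\delta n}$. There are strings $v_0,\dots,v_{t-1}\in\{0,1\}^n$, each computable in time $\operatorname{poly}(n)$, for which $\{H^{v_k}\}$ is $(2^{(1/2-\delta)n},\,5/\delta^2)$-spreading.*

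*Moreover, let $p_k$ be the outcome distribution of the $k$-th measurement on any pure or mixed state. There are distributions $\tilde p_k$ with*
$$H_{\min}(\tilde p_k)\ge(1/2-\delta)n-1\qquad\text{and}\qquad\frac1t\sum_k\Delta(p_k,\tilde p_k)\le\frac5{\delta^2t}.$$

*Proof.* Take $t$ words of a code with minimum distance at least $(1/2-\delta^2/4)n$, and put $L=\lceil2/\delta^2\rceil$. We bound the $L$-radius by the usual proof of the Johnson bound. The sign vectors $(-1)^{v_k}$ have pairwise inner products at most $\delta^2n/2$. So the mean $u$ of any $L$ of them satisfies
$$\|u\|_2^2\le n/L+\delta^2n/2\le\delta^2n .$$
The average distance from these $L$ words to a string $w$ is $\frac12(n-\langle u,(-1)^w\rangle)$. By the Cauchy–Schwarz inequality, this is at least $r=(1-\delta)n/2$.

Apply Theorem 2.4 with $\kappa=\delta n/4$ and $s=2^{(1/2-\delta)n}$. If $t\le2^{\delta n/(4L)}$, then $\binom tL2^{-\kappa}\le1$ and $ts2^{\kappa-r}=t2^{-\delta n/4}\le1$. Hence
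$$\Lambda\le(\sqrt L+1)^2\le2L+2\le5/\delta^2 .$$

For the second assertion, the set $S_k=\{x:p_k(x)>1/s\}$ has at most $s$ elements. Obtain $\tilde p_k$ by removing the mass of $S_k$ and spreading it uniformly over $\{0,1\}^n$. Then $\tilde p_k(x)\le1/s+2^{-n}\le2/s$, and $\sum_k\Delta(p_k,\tilde p_k)\le\sum_kp_k(S_k)\le5/\delta^2$. ∎

### 2.3 Metric uncertainty relations: existence

**Theorem 2.7** (Optimal dependence on the error). *For every $\delta\in(0,1/2)$ there are $c_\delta>0$ and $n_\delta$ such that, for $n\ge n_\delta$ and $2^{-c_\delta n}\le\epsilon\le1/2$, there exists an $(n,\lceil(1/2-\delta)n\rceil,t,\epsilon)$-relation in which $t$ is a power of two and*
$$t\le\frac{2560}{\delta^2\epsilon^2}.$$

We will permute the outcomes at random and take a union bound over all statistical tests. There are doubly exponentially many tests, so we need to control moments of exponentially large order. The next lemma shows that an $(s,\Lambda)$-spreading family gives such control up to order $2s$.

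Given unitaries $V_0,\dots,V_{t-1}$ on $n$ qubits, put $\Omega=[t]\times\{0,1\}^n$ and
$$R_{k,x}=V_k^\dagger|x\rangle\langle x|V_k,\qquad Z(\xi)=\sum_{(k,x)\in\Omega}\xi_{k,x}R_{k,x}\qquad(\xi\in\mathbb R^\Omega).$$

**Lemma 2.8** (Moments of random sign observables). *Let $\{V_k\}$ be $(s,\Lambda)$-spreading, where $s$ is a positive integer. If $\xi$ is uniform on $\{\pm1\}^\Omega$, then*
$$\mathbf E\operatorname{tr}Z(\xi)^{2s}\le2^n(4t\Lambda)^s .$$

*Proof.* Let $\mathcal F=\mathbb C^{2^n}\otimes L_2(\{\pm1\}^\Omega)$ be the space of vector-valued functions of $\xi$, with $\|F\|^2=\mathbf E\|F(\xi)\|^2$. The second factor has an orthonormal basis of monomials $|D\rangle=\prod_{\omega\in D}\xi_\omega$, indexed by $D\subseteq\Omega$. Let $\mathcal F_j$ be the subspace of functions of degree at most $j$.

Define $a_\omega|D\rangle=|D\cup\{\omega\}\rangle$ if $\omega\notin D$, and $a_\omega|D\rangle=0$ otherwise. Multiplication by $\xi_\omega$ is $a_\omega+a_\omega^\dagger$. So multiplication by $Z(\xi)$ is the operator
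$$\mathcal Z=C+C^\dagger,\qquad C=\sum_kC_k,\qquad C_k=\sum_xR_{k,x}\otimes a_{k,x}.$$
For fixed $k$, the $R_{k,x}$ are mutually orthogonal projectors, and therefore $\|C_k\|\le1$.

Consider the projectors
$$\Gamma_k=\sum_{D\subseteq\Omega}\Big(\sum_{x:(k,x)\in D}R_{k,x}\Big)\otimes|D\rangle\langle D| .$$
The operator $R_{k,x}\otimes a_{k,x}$ puts $(k,x)$ into $D$ and leaves the first factor in the range of $R_{k,x}$. Hence $C_k=\Gamma_kC_k$. The spreading property, applied to each $D$ with $|D|\le s$, gives $\sum_k\Gamma_k\le\Lambda\mathbb 1$ on $\mathcal F_s$. It follows that for $F,G\in\mathcal F_s$,
$$|\langle G,CF\rangle|\le\sum_k\|\Gamma_kG\|\,\|F\|\le\sqrt t\,\Big(\sum_k\|\Gamma_kG\|^2\Big)^{1/2}\|F\|\le\sqrt{t\Lambda}\,\|G\|\,\|F\| .$$
Thus the compression of $\mathcal Z$ to $\mathcal F_s$ has norm at most $2\sqrt{t\Lambda}$.

Since $\mathcal Z\mathcal F_j\subseteq\mathcal F_{j+1}$, the first $s$ applications of $\mathcal Z$ to a constant function stay in $\mathcal F_s$. For every unit vector $\varphi\in\mathbb C^{2^n}$, we conclude that
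$$\mathbf E\,\langle\varphi|Z(\xi)^{2s}|\varphi\rangle=\big\|\mathcal Z^s(\varphi\otimes|\emptyset\rangle)\big\|^2\le(4t\Lambda)^s .$$
Summing over an orthonormal basis completes the proof. ∎

A random permutation produces balanced signs, which are not independent. The following coupling, proved in Appendix A, handles this.

**Lemma 2.9.** *Let $N\ge4$ be even. A uniform $\xi\in\{\pm1\}^N$ can be coupled with a uniform balanced $\sigma\in\{\pm1\}^N$ so that $\mathbf E[\xi\mid\sigma]=\lambda\sigma$, where $\lambda\ge1/2$ depends only on $N$.*

**Proposition 2.10** (Extraction without a seed). *Let $n\ge2$ and $1\le m\le n$. Let $V_0,\dots,V_{t-1}$ be $(s,\Lambda)$-spreading unitaries on $n$ qubits, with $s$ a positive integer. Let $P_0,\dots,P_{t-1}$ be independent uniformly random permutations of $\{0,1\}^n$. Except with probability at most $2^{t2^m+n-2s}$, the family $\{P_kV_k\}$ satisfies an $8\sqrt{\Lambda/t}$-metric uncertainty relation on $m$ qubits.*

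*Proof.* Let $\mathcal G$ be the set of balanced functions $\{0,1\}^m\to\{\pm1\}$. Every distribution $p$ on $\{0,1\}^m$ satisfies
$$\Delta(p,\mathrm{unif}_m)\le\max_{g\in\mathcal G}\sum_ag(a)p(a).\tag{4}$$
Indeed, the left side equals $\sum_ah(a)p(a)$ for $h=1_T-|T|2^{-m}$, where $T=\{a:p(a)>2^{-m}\}$. This $h$ belongs to the polytope of functions with values in $[-1,1]$ and sum zero. Because $2^m$ is even, the vertices of that polytope are the elements of $\mathcal G$.

Fix $g_0,\dots,g_{t-1}\in\mathcal G$, and let $\sigma_{k,x}$ be the value of $g_k$ on the first $m$ bits of $P_k(x)$. For every unit vector $\psi$,
$$\sum_k\sum_ag_k(a)\,p^A_{P_kV_k\psi}(a)=\langle\psi|Z(\sigma)|\psi\rangle\le\|Z(\sigma)\|.\tag{5}$$

The $t$ rows of $\sigma$ are independent uniform balanced vectors. Couple each of them, independently, as in Lemma 2.9. The function $\xi\mapsto\operatorname{tr}Z(\xi)^{2s}$ is convex, being a power of a Schatten norm of a linear function. Jensen's inequality and Lemma 2.8 give
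$$\mathbf E\operatorname{tr}Z(\sigma)^{2s}\le\lambda^{-2s}\,\mathbf E\operatorname{tr}Z(\xi)^{2s}\le2^n(16t\Lambda)^s .$$
By Markov's inequality, $\|Z(\sigma)\|>8\sqrt{t\Lambda}$ has probability at most $2^{n-2s}$. There are at most $2^{t2^m}$ choices of $(g_0,\dots,g_{t-1})$. A union bound, together with (4) and (5), proves the proposition. ∎

*Proof of Theorem 2.7.* Let $t$ be the least power of two that is at least $1280/(\delta\epsilon)^2$, and put $m=\lceil(1/2-\delta)n\rceil$. If $c_\delta$ is small enough and $n$ is large, then $t\le2^{\delta n/4}$ and Corollary 2.6 applies with parameter $\delta/2$. It gives an $(s,20/\delta^2)$-spreading family $\{H^{v_k}\}$ with $s=\lfloor2^{(1-\delta)n/2}\rfloor$. For large $n$,
$$t2^m+n\le2\cdot2^{(1/2-3\delta/4)n}+n<2s .$$
Proposition 2.10 therefore provides permutations for which the error is at most $8\sqrt{20/(\delta^2t)}\le\epsilon$. ∎

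### 2.4 Metric uncertainty relations: explicit construction

To replace the random permutations, we use the extractors that [FHS13] derived from the work of Guruswami, Umans and Vadhan [GUV09].

**Theorem 2.11** (Strong permutation extractors [FHS13, Theorem 2.14]). *For each $\gamma\in(0,1)$ there is $b_\gamma$ such that the following holds for all $n$, all $\eta\in(0,1/2)$ and all $\ell\in[b_\gamma\log(n/\eta),n]$. There is an explicit family $\{Q_y\}_{y\in S}$ of permutations of $\{0,1\}^n$, with $\log|S|\le b_\gamma\log(n/\eta)$, such that*
$$\frac1{|S|}\sum_{y\in S}\Delta\big(Q^E_y(X),\mathrm{unif}_m\big)\le\eta\qquad\text{whenever }H_{\min}(X)\ge\ell .$$
*Here $Q_y^E$ denotes the first $m=\lfloor(1-\gamma)\ell\rfloor$ bits of $Q_y$. The maps $(x,y)\mapsto Q_y(x)$ and $(x,y)\mapsto Q_y^{-1}(x)$ have circuits of size $O(n\operatorname{polylog}(n/\eta))$.*

At the cost of doubling the error, we may take the seed to be a string of $d=\lceil\log|S|\rceil$ bits. Indeed, a uniform $d$-bit integer reduced modulo $|S|$ takes each value with probability at most $2/|S|$.

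The seed affects only the classical processing of the outcome. We keep track of this part of the key separately.

**Definition 2.12** (Stage). An *$(n,m,d,t,\eta)$-stage* is an $(n,m,t2^d,\eta)$-relation of the form $\{Q_yH^{v_k}:k\in[t],\ y\in\{0,1\}^d\}$.

**Lemma 2.13.** *For each $\delta\in(0,1/2)$ there is $K_\delta$ such that, for all $\eta\in(0,1/2)$ and $n\ge K_\delta\log(1/\eta)$, there is an explicit $(n,\lceil(1/2-\delta)n\rceil,d,t,\eta)$-stage in which $t$ is a power of two and*
$$d\le K_\delta\log(n/\eta),\qquad t\le\frac{80}{\delta^2\eta}.$$

*Proof.* Let $t$ be the least power of two that is at least $40/(\delta^2\eta)$. Take the strings $v_k$ from Corollary 2.6 with parameter $\delta/2$. On average over $k$, the outcome is within distance $\eta/2$ of a distribution with min-entropy at least $\ell=(1-\delta)n/2-1$.

Apply Theorem 2.11 with this $\ell$, with $\gamma=\delta$ and with error $\eta/4$, and pass to binary seeds. By the triangle inequality, the total error is at most $\eta$. The output length is
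$$\lfloor(1-\delta)\ell\rfloor\ge(1/2-\delta+\delta^2/2)n-2 .$$
If $K_\delta$ is large enough, then this is at least $\lceil(1/2-\delta)n\rceil$, the hypotheses of Corollary 2.6 and Theorem 2.11 hold, and $d$ obeys the stated bound. ∎

The seed need not be known until the qubits have been measured. We can therefore produce it by measuring a second register, even one that is entangled with the first.

**Lemma 2.14** (Measuring the seed). *Let $\{Q_yH^{v_k}\}$ be an $(n,m,d,t,\eta)$-stage, and let $\{P'_jH^{v'_j}\}$ be an $(n',d,t',\eta')$-relation. Define a permutation of $\{0,1\}^n\times\{0,1\}^d\times\{0,1\}^{n'-d}$ by $W(x,y,z)=(Q_y(x),y,z)$. Then the unitaries*
$$U_{k,j}=W\,(\mathbb 1\otimes P'_j)\,(H^{v_k}\otimes H^{v'_j}),\qquad k\in[t],\ j\in[t'],$$
*form an $(n+n',m,tt',\eta+\eta')$-relation.*

*Proof.* Each $U_{k,j}$ is a layer of Hadamard gates followed by a permutation. Fix a state on the $n+n'$ qubits. Since $W$ permutes the computational basis, we may measure before applying it. Let $X_k$ be the outcome on the first register, and let $Y_{k,j}$ be the first $d$ bits of the outcome on the second. The first $m$ bits of the final outcome are $Q^E_{Y_{k,j}}(X_k)$.

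Fix $k$ and condition on $X_k=x$. The state of the second register, before $P_j'H^{v_j'}$ is applied, depends on $k$ and $x$ but not on $j$. We apply the second relation to this state and average over $x$. If $Y$ is uniform on $\{0,1\}^d$ and independent of $X_k$, this gives
$$\frac1{t'}\sum_j\Delta\big((X_k,Y_{k,j}),(X_k,Y)\big)\le\eta'.\tag{6}$$
By the triangle inequality and convexity,
$$\Delta\big(Q^E_{Y_{k,j}}(X_k),\mathrm{unif}_m\big)\le\Delta\big((X_k,Y_{k,j}),(X_k,Y)\big)+2^{-d}\sum_y\Delta\big(Q_y^E(X_k),\mathrm{unif}_m\big).$$
Now average over $k$ and $j$. The first term contributes at most $\eta'$ by (6). The second contributes at most $\eta$, by the stage property for the reduced state of the first register. ∎

The second register needs only logarithmically many qubits. After three stages, what remains is small enough to be included in the key or handled by exhaustive search.

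**Theorem 2.15** (Explicit uncertainty relations of rate $1/2-\delta$). *There is an absolute constant $c$ with the following property. For every $\delta\in(0,1/2)$ there are $c_\delta>0$ and $n_\delta$ such that, for $n\ge n_\delta$ and $2^{-c_\delta n}\le\epsilon\le1/2$, there are*
$$t\le\delta^{-2}\epsilon^{-c}$$
*unitaries $U_k=P_kH^{v_k}$ on $n$ qubits that satisfy an $\epsilon$-metric uncertainty relation on $\lceil(1/2-\delta)n\rceil$ qubits. The number $t$ is a power of two, and $t\le c\,\delta^{-2}\epsilon^{-5}$ when $\epsilon\ge1/\log\log n$.*

*The family is explicit. Given $k$, one can compute in deterministic polynomial time the string $v_k$ and circuits of size $O(n\operatorname{polylog}(n/\epsilon))$ for the permutation $P_k$ and its inverse.*

*Remark.* For circuits of the same form and size, [FHS13, Theorem 2.15] gives $(1-\delta)n/4-O(1)$ qubits with $t=(n/\epsilon)^{O(1)}$.

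*Proof.* Let $\eta$ be the power of two in $(\epsilon/8,\epsilon/4]$. In the estimates of register sizes and of $t$ below, implied constants are absolute unless they carry a subscript.

*The three stages.* Stage $0$ comes from Lemma 2.13 with parameter $\delta/2$ and error $\eta$, on $n_0=\lceil(1-\delta)n\rceil$ qubits. Its output length is at least $(1-\delta)^2n/2\ge(1/2-\delta)n$. It has
$$d_0=O_\delta(\log(n/\eta)),\qquad t_0\le320/(\delta^2\eta).$$

For $i=1,2$, stage $i$ comes from the same lemma with parameter $1/4$ and error $\eta$, on
$$n_i=4d_{i-1}+\lceil K_{1/4}\log(1/\eta)\rceil$$
qubits. We keep $d_{i-1}$ of its output bits. It has $d_i\le K_{1/4}\log(n_i/\eta)$ and $t_i\le1280/\eta$.

We have $n_1=O_\delta(\log(n/\eta))$, so $n_1\le(\log n)^2/\eta$ once $n_\delta$ is large enough. Consequently
$$n_2=O\big(\log\log n+\log(1/\eta)\big),\qquad d_2=O\big(\log\log\log n+\log(1/\eta)\big).\tag{7}$$
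It remains to supply the $d_2$ seed bits of stage $2$.

*Case 1: $\epsilon<1/\log\log n$.* By (7), $d_2=O(\log(1/\epsilon))$, so we leave these bits in the key. Stage $2$ is itself an $(n_2,d_1,t_22^{d_2},\eta)$-relation. Apply Lemma 2.14 with stage $1$, and then again with stage $0$. The error is at most $3\eta$, and
$$t=t_0t_1t_22^{d_2}\le\delta^{-2}\epsilon^{-O(1)}.$$

*Case 2: $\epsilon\ge1/\log\log n$.* By Theorem 2.7 with parameter $1/4$, there exists an $(n_3,d_2,t_3,\eta)$-relation with
$$n_3=4d_2+O(\log(1/\eta))=O(\log\log\log n),\qquad t_3=O(\eta^{-2}).$$
We find one by trying all families $\{U_j=P_jH^{v_j}\}_{j\in[t_3]}$ on $n_3$ qubits. A family has the required property exactly when
$$\frac1{t_3}\sum_j\Big(U_j^\dagger(\Pi_{T_j}\otimes\mathbb 1)U_j-\frac{|T_j|}{2^{d_2}}\mathbb 1\Big)\le\eta\,\mathbb 1$$
for all sets $T_0,\dots,T_{t_3-1}\subseteq\{0,1\}^{d_2}$. These matrices have dyadic rational entries, so each inequality can be checked exactly.

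Both $2^{n_3}$ and $t_3$ are $(\log\log n)^{O(1)}$. The number of families and the number of choices of sets are therefore $2^{(\log\log n)^{O(1)}}$, and the search takes time $n^{o(1)}$.

Now apply Lemma 2.14 with stages $2$, $1$ and $0$ in turn. The error is at most $4\eta\le\epsilon$, and
$$t=t_0t_1t_2t_3=O(\delta^{-2}\epsilon^{-5}).$$

*Size and efficiency.* In both cases, the registers other than that of stage $0$ contain $O_\delta(\log(n/\epsilon))$ qubits. This is at most $n-n_0$ when $c_\delta$ is small and $n_\delta$ is large. Any remaining qubits are left idle.

The string $v_k$ is a concatenation of the strings used on the separate registers. The permutation $P_k$ is a composition of three extractor permutations, preceded in Case 2 by a permutation given by a table of size $(\log\log n)^{O(1)}$. Each seed is either part of $k$ or left unchanged by the step that uses it, so the steps can be inverted in reverse order. The circuit bounds follow from Theorem 2.11. ∎

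### 2.5 Metric uncertainty relations: lower bounds

The first two arguments below are elementary and are included for completeness. The third uses entangled pairs in the spirit of Ballester and Wehner [BW07].

**Proposition 2.16.** *Let $U_0,\dots,U_{t-1}$ be unitaries on $n$ qubits that satisfy an $\epsilon$-metric uncertainty relation on $m\ge1$ qubits, with $\epsilon\le1/4$.*

1. *We have $t\ge1/(4\epsilon^2)$.*
2. *If $U_k=P_kH^{v_k}$ for permutations $P_k$, then $m\le n/2+1$.*
3. *For each $\gamma>0$ there is $K$, depending only on $\gamma$, such that the following holds. If $U_k=P_k(u_{k,1}\otimes\cdots\otimes u_{k,n})$ for permutations $P_k$ and single-qubit unitaries $u_{k,i}$, then $m\le(1/2+\gamma)n+K^t+2$.*

*Proof.* (1) Let $Z_k=U_k^\dagger(\sigma_z\otimes\mathbb 1)U_k$, where $\sigma_z$ is the Pauli matrix on the first qubit. For independent random signs, $\mathbf E(\sum_k\pm Z_k)^2=t\mathbb 1$. So some unit vector $\psi$ has $\sum_k|\langle\psi|Z_k|\psi\rangle|\ge\sqrt t$. The first bit of the $k$-th outcome is at distance $|\langle\psi|Z_k|\psi\rangle|/2$ from uniform. Hence $\epsilon\ge1/(2\sqrt t)$.

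(2) One of the strings $w\in\{0^n,1^n\}$ is within distance $n/2$ of at least half of the $v_k$. In each of those bases, $H^w|0^n\rangle$ has at most $2^{n/2}$ possible outcomes. Thus $\frac12(1-2^{n/2-m})\le1/4$.

(3) Choose $\eta\in(0,1/2]$ with $h_2(2\eta^2)\le2\gamma$. Partition the group $U(2)$ into $K$ sets of diameter at most $\eta$ in operator norm. Classify qubit $i$ by the sets containing $u_{0,i},\dots,u_{t-1,i}$, and pair up the qubits within each class. This gives $n'\le n/2$ pairs and at most $K^t$ unpaired qubits. Put a singlet on each pair and $|0\rangle$ on each unpaired qubit.

The singlet is invariant under $u\otimes u$ up to a phase. For every $k$, the two outcomes of a pair are therefore equal with probability at most $\eta^2$. By Markov's inequality, with probability at least $1/2$ no more than $2\eta^2n'$ pairs have equal outcomes. The number of such outcome strings is at most
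$$2^{K^t+n'+h_2(2\eta^2)n'}\le2^{K^t+(1/2+\gamma)n}.$$
Hence $1/2-2^{K^t+(1/2+\gamma)n-m}\le1/4$. ∎

## 3. Locking classical information in BB84 states

**Outline of the section.** Section 3.1 recalls the definition of locking. Section 3.2 derives the schemes of Table I, and Section 3.3 bounds the key and the ciphertext from below.

### 3.1 Background

We use the definition of [FHS13] for uniformly distributed messages. It concerns an adversary who measures the ciphertext. It gives no protection against one who stores the ciphertext until more information becomes available.

**Definition 3.1** ($\epsilon$-locking scheme). A family of density operators $\mathcal E(x,k)$, with $x\in\{0,1\}^m$ and $k\in[t]$, is *$\epsilon$-locking* if two conditions hold.

- For each $k$, the states $\mathcal E(x,k)$ have mutually orthogonal supports.
- Let $X$ and $K$ be uniform and independent. For every measurement of $\mathcal E(X,K)$ and every outcome of positive probability, the conditional distribution of $X$ is within distance $\epsilon$ of $\mathrm{unif}_m$.

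The key length is $\log t$.

### 3.2 Locking using the new uncertainty relations

**Corollary 3.2** (Locking with BB84 states). *For every $\delta\in(0,1)$ there is $c_\delta>0$ such that the following holds for large $m$ and $2^{-c_\delta m}\le\epsilon\le1/2$. There are $\epsilon$-locking schemes for $m$-bit messages in which the sender transmits at most $(2+\delta)m$ qubits, each in one of the four BB84 states, and the receiver measures them individually. The key length can be taken to be*

1. *$2\log(1/\epsilon)+2\log(1/\delta)+O(1)$, with no bound on the classical computation; or*
2. *$O(\log(1/\epsilon))+2\log(1/\delta)$, with classical computation in polynomial time.*

*The implied constants in the key lengths are absolute.*

*Proof.* Put $n=\lfloor(2+\delta)m\rfloor$, so that $(1/2-\delta/8)n\ge m$ for large $m$. Take an $(n,m,t,\epsilon)$-relation $\{U_k=P_kH^{v_k}\}$ from Theorem 2.7 or Theorem 2.15, with parameter $\delta/8$.

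We use the encoding of [FHS13, Theorem 3.3]. Alice draws $b\in\{0,1\}^{n-m}$ privately and uniformly, and she sends the product state $H^{v_k}|P_k^{-1}(x,b)\rangle$. Bob applies $H^{v_k}$, measures, and applies $P_k$ to the outcome. Averaged over $b$, the ciphertext is
$$\mathcal E(x,k)=2^{m-n}\,U_k^\dagger(|x\rangle\langle x|\otimes\mathbb 1)U_k .$$

Let $M\ne0$ be a POVM element, and put $\tau=M/\operatorname{tr}M$. By Bayes' rule, the distribution of $X$ given this outcome is $\frac1t\sum_kp^A_{U_k\tau U_k^\dagger}$. By convexity and the uncertainty relation for $\tau$, it is within $\epsilon$ of uniform. ∎

### 3.3 Lower bounds for locking

An adversary can always guess the key, which shows that $t\ge1/(\epsilon+2^{-m})$ [FHS13]. The correct dependence on $\epsilon$ is quadratic.

**Theorem 3.3.** *Every $\epsilon$-locking scheme for $m$-bit messages, with $t$ keys and finite-dimensional ciphertexts, satisfies*
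$$t\ge\frac1{4\epsilon^2+2^{-m}} .$$
*Suppose in addition that $\epsilon\le1/4$ and that, for each $k$, all the states $\mathcal E(x,k)$ are diagonal in one BB84 basis $\{H^{v_k}|z\rangle\}_z$ on $n$ qubits. Then $n\ge2m-2\log t-4$.*

*Proof.* Put $\sigma_{x,k}=\mathcal E(x,k)/(2^mt)$ and $\rho=\sum_{x,k}\sigma_{x,k}$, and restrict to the support of $\rho$. Define
$$G_{x,k}=\rho^{-1/2}\sigma_{x,k}\rho^{-1/2},\qquad G_x=\sum_kG_{x,k},$$
so that $\sum_xG_x=\mathbb 1$.

For a unit vector $\varphi$, a small positive multiple of $\rho^{-1/2}|\varphi\rangle\langle\varphi|\rho^{-1/2}$ is a POVM element. Given that outcome, $X=x$ has probability $\langle\varphi|G_x|\varphi\rangle$. The locking property thus gives
$$\Big\|\sum_x\pm(G_x-2^{-m}\mathbb 1)\Big\|\le2\epsilon$$
for every choice of signs. Squaring the operator and averaging over the signs, we obtain
$$\sum_xG_x^2\le(4\epsilon^2+2^{-m})\mathbb 1.\tag{8}$$

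On Hermitian operators, consider the inner product $(R,R')=\operatorname{tr}(\rho^{1/2}R\rho^{1/2}R')$. It is nonnegative when $R,R'\ge0$. Writing $R$ in an eigenbasis of $\rho$ and applying the arithmetic–geometric mean inequality shows that $(R,R)\le\operatorname{tr}(\rho R^2)$.

Let $\Pi_{x,k}$ be the projector onto the support of $\sigma_{x,k}$. For each $k$ we have $\sum_x\Pi_{x,k}\le\mathbb 1$. Hence
$$\sum_{x,k}(G_{x,k},\Pi_{x,k})=\sum_{x,k}\operatorname{tr}\sigma_{x,k}=1,\qquad\sum_{x,k}(\Pi_{x,k},\Pi_{x,k})\le t .$$
By the Cauchy–Schwarz inequality and (8),
$$\frac1t\le\sum_{x,k}(G_{x,k},G_{x,k})\le\sum_x(G_x,G_x)\le\operatorname{tr}\Big(\rho\sum_xG_x^2\Big)\le4\epsilon^2+2^{-m}.$$

For the second assertion, choose $w\in\{0^n,1^n\}$ within distance $n/2$ of at least half of the $v_k$, and measure in the basis given by $w$. For each such $k$, an outcome has nonzero overlap with at most $2^{n/2}$ vectors of the $k$-th basis. Each of those vectors is used for at most one message. The outcome therefore determines a list of at most $t2^{n/2}$ messages that contains $X$ with probability at least $1/2$. The locking property gives $1/2\le t2^{n/2-m}+1/4$, which is the stated bound. ∎

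## 4. Conclusion

For metric uncertainty relations built from one layer of Hadamard gates and a permutation, with error at most $1/4$, the best asymptotic rate is $1/2$. Every smaller constant rate is attained by an explicit family whose size depends only on that rate and the error. With unrestricted permutations, the same simple measurements match the $\epsilon^{-2}$ dependence of Haar-random bases.

Two questions remain. The explicit key length is optimal only up to a constant factor, and it would be interesting to reach $2\log(1/\epsilon)+O_\delta(1)$ by derandomizing Proposition 2.10. Also, our relations say nothing about roughly half of the qubits, as Proposition 2.16 shows they must. They therefore do not give explicit almost Euclidean subspaces of $\ell_1$ of proportional dimension, for which other measurements are needed.

## Appendix A. Proofs of the auxiliary lemmas

*Proof of Lemma 2.5.* We use induction on $n$. For $n=0$, both sides equal $1$.

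Let $q_k'$ be the marginal of $q_k$ on $I_k\setminus\{n\}$, and fix $x_1,\dots,x_{n-1}$. For each $k$ with $n\in I_k$, write
$$q_k(x_{I_k})=q'_k(x_{I_k\setminus\{n\}})\,b_k(x_n),$$
where $b_k$ is a distribution on $\{0,1\}$, chosen arbitrarily if the first factor is zero. It suffices to show that
$$\sum_{z\in\{0,1\}}\ \prod_{k:\,n\in I_k}b_k(z)^\alpha\le2^{(1-\alpha c_n)_+},$$
because the induction hypothesis then applies to the $q_k'$.

If $c_n=0$, both sides equal $2$. Otherwise, let $b$ be the average of the $c_n$ distributions $b_k$. By the arithmetic–geometric mean inequality, the left side is at most $b(0)^{\alpha c_n}+b(1)^{\alpha c_n}$. This is at most $1$ if $\alpha c_n\ge1$. If $\alpha c_n<1$, it is at most $2^{1-\alpha c_n}$ by concavity. ∎

*Proof of Lemma 2.9.* Given $\xi$, choose uniformly a set of $|\sum_i\xi_i|/2$ coordinates among those that carry the majority sign. Flip them to obtain a balanced vector $\sigma$.

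The joint law of $(\xi,\sigma)$ is invariant under permutations of the coordinates and under a global change of sign. Hence $\sigma$ is uniform among balanced vectors. The same symmetries show that $\mathbf E[\xi_i\sigma_i\mid\sigma]$ depends on neither $i$ nor $\sigma$. Calling this value $\lambda$, we have $\mathbf E[\xi\mid\sigma]=\lambda\sigma$ and
$$\lambda=\frac1N\mathbf E\langle\xi,\sigma\rangle=1-\frac1N\mathbf E\Big|\sum_i\xi_i\Big|\ge1-\frac1{\sqrt N}\ge\frac12 .\qquad∎$$
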